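# Universal Voting: One Scoring Rule for All Anonymous Monotone Welfare Functions under Impartial Culture

Claude

*Autonomous unpublished manuscript*

## Abstract

The voting rule that maximizes expected social welfare depends on the welfare function and on the distribution of utilities. We ask what a rule can guarantee when it knows neither. Voters draw utilities independently from a common neutral distribution, welfare is any anonymous monotone function of utilities, and an alternative is valued by its expected welfare given the rankings. For a fixed number $m$ of alternatives and many voters, we find the exact worst-case guarantee of every monotone scoring rule, relative to a random alternative. Among all voting rules, the best mean guarantee belongs to a scoring rule whose scores are the maximin contrast of Abelson and Tukey. As $m\to\infty$ with at least $m(\ln m)^6$ voters, this rule elects a winner *two standard deviations* above a random alternative on the normal-score scale, for all such welfare functions and distributions at once. No rule achieves a larger constant, even for utilitarian welfare with i.i.d. utilities. For each finite power mean and fixed distribution bounded away from zero and infinity, the rule asymptotically obtains at least a fraction $\rho_m\sim\sqrt{2/\ln m}$ of the optimal gain over a random winner. This is best possible, while Borda and binomial voting guarantee only $O(m^{-1/2})$.

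## 1 Introduction

A voting rule sees rankings, but its outcomes are often judged by the utilities behind them. Armstrong and Mattei [3] show that, for independent voters with neutral utilities satisfying a moment condition, every finite power mean has an asymptotically optimal positional scoring rule (PSR). That rule moves from veto to plurality as the welfare function moves from egalitarian to maximax, and it also depends on the utility distribution. In their experiments, none of the standard rules does well across the whole family.

A designer rarely knows the utility distribution, and the people affected may disagree about the welfare function. This raises a question: *how good can one rule be for all welfare functions and all distributions simultaneously?*

Different welfare functions have different scales, so we compare the winner with a random alternative by percentile. Suppose that a random alternative reaches some level of expected welfare with probability $q$. We ask how often the winner must reach that level.

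*Contribution.* We allow every anonymous monotone welfare function and every neutral distribution shared by independent voters. Both may change with the number of voters $n$.

- For fixed $m$ and $n\to\infty$, the worst case of any monotone PSR is determined by one number $\rho(\mathbf s)$, the least correlation of its score vector with a $k$-approval vector (Theorem 1). The proof uses Gaussian isoperimetry to show that nonlinear welfare functions are no harder than linear ones.
- In the same limit, one PSR has the best mean guarantee among all deterministic and randomized rules. Any rule that matches it almost always elects the same winner (Theorem 3).
- For $m\to\infty$ and $n\ge m(\ln m)^6$, this PSR raises the probability $q$ to at least $\Phi(\Phi^{-1}(q)+2)-o(1)$, where $\Phi$ is the standard normal CDF. No rule can replace $2$ by a larger constant (Theorem 4).

For example, a level reached by half of the alternatives is reached by the winner with probability at least $0.977-o(1)$. The constant $2$ arises because selecting among $m$ alternatives supplies $\sqrt{2\ln m}$ standard deviations, and ignorance of the objective costs a factor $\sqrt{2/\ln m}$.

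We also find the exact maximin value for fixed power means and bounded distributions (Corollary 5). Finally, we show why the general guarantee is stated in percentiles. If distributions may depend on $n$, every rule loses a polynomial factor in expected Nash welfare (Theorem 6).

| Rule | $\rho(\mathbf s)$ | $\rho(\mathbf s)$ at $m=20$ | Mean guarantee as $m\to\infty$ |
|---|---|---|---|
| Plurality, Veto | $1/(m-1)$ | $0.05$ | $0$ |
| Harmonic [6] | $O(\ln m/m)$ | $\le0.14$ | $0$ |
| Binomial [8] | $O(m^{-1/2})$ | $\le0.27$ | $0$ |
| Borda | $\sqrt{3/(m+1)}$ | $0.38$ | $0$ |
| **Universal** | $\sim\sqrt{2/\ln m}$ | $0.64$ | $\mathbf 2$ |

*Table 1: Worst-case performance with many voters. The value $\rho(\mathbf s)$ is also the worst-case normalized gain in Corollary 5. The mean guarantee is in standard deviations.*

## 2 Related Work

*Average Case Analysis.* Weber [16] compares rules by their gain over a random winner. Apesteguia et al. [2] and Boutilier et al. [6] identify the optimal utilitarian rule for a known distribution, and [2] also treats egalitarian and maximax welfare. Kondratev et al. [12] derive optimal scores for a one-parameter family of objectives. We follow the model of Armstrong and Mattei [3], and use their Gaussian limit for rank counts and their linearization of power means. In these optimality results the rule is tailored to the objective.

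*Distribution-Independent Analysis.* The closest work is by Gonczarowski et al. [8]. For utilitarian welfare and i.i.d. utilities on $[0,1]$ with largest median $\nu$, binomial voting obtains a $\nu/2$ fraction of the optimal conditional expected welfare on every profile. That bound does not subtract the welfare of a random winner, so it is not directly comparable with ours. Caragiannis and Fehrs [7] prove an $\Omega(m)$ gap between ordinal rules and an oracle that sees utilities. Viappiani [15] minimizes regret over uncertain score vectors on a given profile. In fair allocation, Barman et al. [4] approximate a range of power means with one algorithm. We know of no earlier voting guarantee of the present kind for all anonymous monotone welfare functions.

*Techniques.* Our score vector is not new as a vector. Abelson and Tukey [1] introduced it in statistics as the contrast that maximizes the least correlation with a monotone sequence. Our contribution is its guarantee for nonlinear welfare and its optimality among all voting rules. Lemma 2 is a quantitative correlation inequality for increasing sets, in the spirit of [10, 14]. We derive it from the Gaussian isoperimetric inequality [5, 13].

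## 3 Model

There are $n$ voters and a set $A$ of $m\ge3$ alternatives. Voter $i$ has utility $u_i(a)>0$ for $a$ and ranks it in position $\sigma_i(a)$. A rule $f$ sees only the profile $\boldsymbol\sigma$ and returns one winner, possibly at random. We assume the following throughout.

- **A1.** The voters' utility vectors are independent draws from a distribution $D$ that is invariant under relabelling alternatives.
- **A2.** Almost surely, no voter has two equal utilities.

The rankings are then independent and uniform, which is *impartial culture*. We say that utilities are *i.i.d.* if all $u_i(a)$ are independent draws from one continuous distribution.

### 3.1 Positional Scoring Rules

The PSR $f_{\mathbf s}$ elects a maximizer of $\sum_i s_{\sigma_i(a)}$, breaking ties uniformly. The vector $\mathbf s$ is *feasible* if it is nonincreasing and not constant.

Let $H=\{z\in\mathbb R^m:\sum_kz_k=0\}$, let $\Pi$ be the orthogonal projection onto $H$, and put $\hat{\mathbf s}=\Pi\mathbf s/|\Pi\mathbf s|$. For the $k$-approval vector $\mathbf s^{(k)}$, with $1\le k<m$, write
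$$h_k=|\Pi\mathbf s^{(k)}|=\sqrt{k(m-k)/m},\qquad e_k=\Pi\mathbf s^{(k)}/h_k .$$
For feasible $\mathbf s$, the vector $\hat{\mathbf s}$ is a nonnegative combination of the $e_k$. Also,
$$\langle e_k,e_l\rangle=\sqrt{\frac{k(m-l)}{l(m-k)}}>0\qquad(k\le l).\tag{1}$$
Hence $\rho(\mathbf s):=\min_k\langle\hat{\mathbf s},e_k\rangle$ lies in $(0,1)$.

Let $K_{a,k}$ count the voters who rank $a$ in position $k$, and put
$$Z^{(n)}_a=\sqrt{m/n}\,\big(K_{a,k}-n/m\big)_{k=1}^m\in H .$$
Thus $f_{\mathbf s}$ maximizes $\langle\hat{\mathbf s},Z^{(n)}_a\rangle$. We write $Z_f^{(n)}$ for the vector of the winner of $f$.

Each $Z_a^{(n)}$ has covariance $\Pi$, and the cross-covariance of two alternatives is $-\Pi/(m-1)$. For fixed $m$, these vectors converge jointly in distribution to centered Gaussians $(Z_a)_{a\in A}$ with the same covariances. Their exponential moments are bounded in $n$ by Hoeffding's inequality, so expectations of continuous functions of at most exponential growth converge too.

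Each $Z_a$ has the standard Gaussian law $\gamma$ on $H$. For a unit vector $v\in H$, the law of $M=\max_a\langle v,Z_a\rangle$ does not depend on $v$. Its mean $\mu_m$ is $\sqrt{m/(m-1)}$ times the expected maximum of $m$ independent standard normals, so $\mu_m\sim\sqrt{2\ln m}$. With $N$ an independent standard normal, define
$$Y_r=rM+\sqrt{1-r^2}\,N .$$

### 3.2 Social Welfare

An *instance* consists of a distribution $D$ and a measurable function $W:(0,\infty)^n\to\mathbb R$ that is symmetric and nondecreasing in each coordinate, with $\mathbb E|W(u_1(a),\dots,u_n(a))|<\infty$. Examples include power means for all $p\in[-\infty,\infty]$, generalized Gini welfare, and the median utility. The value of $a$ is
$$w(a)=\mathbb E\big[W(u_1(a),\dots,u_n(a))\mid\boldsymbol\sigma\big].$$
Write $w(f)$ for the value of the winner, $\mathrm{ESW}(f)=\mathbb E\,w(f)$, and $\mathrm{OPT}_n=\mathbb E\max_aw(a)$. The *normalized gain* is
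$$G(f)=\frac{\mathrm{ESW}(f)-\mathbb E\,w(a)}{\mathrm{OPT}_n-\mathbb E\,w(a)} .$$
Its benchmark is the best ordinal rule for the instance. Finally, let $q(x)=\Pr[w(a)\ge x]$, which does not depend on $a$.

**Definition (Guarantee).** Fix $m$, and let $f$ be a rule defined for every $n$. It *guarantees* a real random variable $Y$ if there are $\varepsilon_n\to0$ such that, for every instance with $n$ voters and every $x$,
$$\Pr[w(f)\ge x]\ \ge\ \Pr\big[Y\ge-\Phi^{-1}(q(x))\big]-\varepsilon_n .$$

Informally, we rescale values so that a random alternative has a standard normal value. On this *normal-score scale*, the winner's value must stochastically dominate $Y$. A uniformly random winner guarantees $N$.

## 4 Optimal Universal Rules

We first determine the guarantee of every feasible PSR. Proofs omitted from this section are in Appendix A.

**Theorem 1.** *Fix $m$ and a feasible $\mathbf s$. Then $f_{\mathbf s}$ guarantees $Y_{\rho(\mathbf s)}$. Every other guarantee of $f_{\mathbf s}$ is stochastically dominated by $Y_{\rho(\mathbf s)}$.*

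Call a Borel set $B\subseteq H$ *increasing* if $z'\in B$ whenever $z\in B$ and $\langle e_k,z'\rangle\ge\langle e_k,z\rangle$ for all $k$. The event $w(a)\ge x$ says that $Z_a^{(n)}$ lies in an increasing set (Lemma 7). The next lemma shows that, among increasing sets of a given measure, a halfspace is the hardest for the winner to reach.

**Lemma 2.** *Let $\mathbf s$ be feasible, $\rho=\rho(\mathbf s)$, $Z\sim\gamma$ and $X=\langle\hat{\mathbf s},Z\rangle$. Let $N$ be an independent standard normal. For every increasing set $B$ and every bounded nondecreasing function $\eta$,*
$$\mathbb E\big[\eta(X)\mathbf 1\{Z\in B\}\big]\ \ge\ \mathbb E\Big[\eta(X)\mathbf 1\big\{\rho X+\sqrt{1-\rho^2}N\ge-\Phi^{-1}(\gamma(B))\big\}\Big].$$

*Proof.* We may assume $0<\gamma(B)<1$. Put $\kappa=\rho/\sqrt{1-\rho^2}$. If $d>0$ and $y\in H$ is orthogonal to $\hat{\mathbf s}$ with $|y|\le\kappa d$, then for every $k$,
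$$\langle e_k,d\hat{\mathbf s}+y\rangle\ge\rho d-\sqrt{1-\rho^2}\,|y|\ge0 .$$
So the slices $B_x=\{y\in H\cap\hat{\mathbf s}^\perp:x\hat{\mathbf s}+y\in B\}$ grow quickly: $B_{x+d}$ contains the $\kappa d$-neighbourhood of $B_x$.

Gaussian isoperimetry [5, 13] states that the $r$-neighbourhood of a set of Gaussian measure $\Phi(\beta)$ has measure at least $\Phi(\beta+r)$. Write the measure of $B_x$ as $\Phi(\beta(x))$, with $\beta(x)\in[-\infty,\infty]$. Then $\beta(x)-\kappa x$ is nondecreasing.

Given $X=x$, the event on the right of the lemma has probability $\Phi(\beta_0(x))$, where $\beta_0(x)-\kappa x$ is constant. Both events have probability $\gamma(B)$, so $\Delta=\Phi(\beta)-\Phi(\beta_0)$ satisfies $\mathbb E\Delta(X)=0$. Since $\beta-\beta_0$ is nondecreasing, either $\Delta=0$ almost everywhere, or there is $x_0\in\mathbb R$ with $\Delta\le0$ to its left and $\Delta\ge0$ to its right. In the second case,
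$$\mathbb E[\eta(X)\Delta(X)]=\mathbb E\big[(\eta(X)-\eta(x_0))\Delta(X)\big]\ge0.\qquad\square$$

### 4.1 The Shape of Universality

With $h_0=h_m=0$, define the *universal score vector* $\mathbf c$ by
$$c_k=h_k-h_{k-1}=\sqrt{\frac{k(m-k)}m}-\sqrt{\frac{(k-1)(m-k+1)}m},$$
and put $\rho_m=1/|\mathbf c|$. This is the Abelson–Tukey contrast. It has the same correlation $\rho_m\sim\sqrt{2/\ln m}$ with every $k$-approval vector (Lemma 8).

For $m=3$ it is Borda. For $m=5$ it rescales to approximately $(1,0.61,0.5,0.39,0)$. For large $m$ it awards about $1/(2\sqrt k)$ for the $k$-th place from the top and deducts the same amount for the $k$-th place from the bottom, when $1\ll k\ll m$.

**Theorem 3.** *Fix $m$. The rule $f_{\mathbf c}$ guarantees $Y_{\rho_m}$, which has mean $\rho_m\mu_m$. If any rule $f$ guarantees an integrable $Y$, then $\mathbb EY\le\rho_m\mu_m$. If equality holds, then $f$ and $f_{\mathbf c}$ elect the same winner with probability tending to $1$.*

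The product $\rho_m\mu_m$ tends to $2$. Our main result shows that this constant governs the whole distribution of the winner's value, and that a nearly linear number of voters suffices.

**Theorem 4 (Two standard deviations).** *Let $m\to\infty$ and $n=n(m)\ge m(\ln m)^6$.*

*(a) Uniformly over all instances and all $x$,*
$$\Pr[w(f_{\mathbf c})\ge x]\ \ge\ \Phi\big(\Phi^{-1}(q(x))+2\big)-o(1).$$

*(b) No sequence of rules satisfies (a) with a constant larger than $2$. This remains true if only utilitarian instances with i.i.d. utilities in $[1,3]$ are considered.*

*Remark.* Theorems 1 and 4(a) need no condition on tails or densities beyond integrability of welfare. They therefore also apply where the optimal score vector of [3] is undefined.

### 4.2 Guarantees for Power Means

Call $(D,p)$ *regular* if $p$ is finite and all utilities lie in a compact subinterval of $(0,\infty)$. Using the $p$-th power mean as the welfare function, define
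$$g(f)=\inf_{(D,p)\text{ regular}}\ \liminf_{n\to\infty}G(f).$$

**Corollary 5.** *Fix $m$.*

*(a) For feasible $\mathbf s$, $g(f_{\mathbf s})=\rho(\mathbf s)$. In particular, $g(f_{\mathbf c})=\rho_m$.*

*(b) Every rule has $g(f)\le\rho_m$, even if $p=1$ and only $D$ is unknown. For each $\varepsilon>0$ there is also a single $D$ for which varying $p<0$ alone forces the bound $\rho_m+\varepsilon$.*

*(c) If only i.i.d. utilities are considered, every rule has $g(f)\le\rho_m+O(1/\ln m)$.*

Thus ignorance of the welfare function alone can cost as much as ignorance of everything.

The entries of Table 1 follow by direct calculation. For plurality and veto, use (1). For Borda, $\langle\hat{\mathbf s},e_k\rangle$ is proportional to $h_k$ and is least at $k=1$. The bounds for the binomial and harmonic vectors are their correlations with $e_1$ and $e_{m-1}$, respectively.

## 5 Limits of Cardinal Guarantees

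Corollary 5 fixes $D$ before $n$ grows, whereas our percentile guarantees are uniform over instances. One might hope for a uniform bound of order $1/\sqrt{\ln m}$ on normalized gain as well. This already fails for Nash welfare.

**Theorem 6.** *There is an absolute constant $\alpha>0$ such that, for all large $m$ and all $n\ge n_0(m)$, every rule $f$ has an instance with Nash welfare in which $\mathrm{ESW}(f)\le m^{-\alpha}\mathrm{OPT}_n$, and hence $G(f)\le m^{-\alpha}$.*

*Proof.* Put $L=\ln m$. Let $b_1,\dots,b_\ell$ be the vectors $e_k$ with $k=1,16,16^2,\dots$ and $k<m$, so that $\ell\sim L/\ln16$. By (1), $0<\langle b_i,b_j\rangle\le4^{-|i-j|}$. Their Gram matrix is therefore at most $\frac53I$.

Fix a small $t>0$. For $S\subseteq\{1,\dots,\ell\}$, put $\theta_S=t\sum_{j\in S}b_j$. Let rankings be uniform, and give a voter's $k$-th choice utility $\exp(\sqrt{mn}\,\theta_{S,k})$. The Nash welfare of $a$ is then $\exp\langle\theta_S,Z_a^{(n)}\rangle$. Take $S$ uniformly at random.

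By Jensen's inequality, $\liminf_n\ln\mathrm{OPT}_n\ge|\theta_S|\mu_m\ge t\sqrt{|S|}\,\mu_m$. Averaged over $S$, the last quantity is $(1+o(1))\,t\sqrt{\ell L}$, which exceeds $0.6\,tL$ for large $m$.

The rule does not see $S$. So its ESW, averaged over $S$, is at most $\mathbb E\max_aR(Z_a^{(n)})$, where, with $x_j=\langle b_j,z\rangle$,
$$R(z)=\prod_j\frac{1+e^{tx_j}}2\le\exp\sum_j\Big(\frac{tx_j}2+\frac{t^2x_j^2}8\Big).$$
As $n\to\infty$, this bound tends to
$$\mathbb E\max_aR(Z_a)\le\big(m\,\mathbb ER(Z_a)^{4/t}\big)^{t/4}.$$
The function $\exp\sum_j(2x_j+tx_j^2/2)$ is convex. Its expectation can only increase if the $x_j$ are replaced by independent centered normals of variance $5/3$. Hence
$$\ln\mathbb E\max_aR(Z_a)\le\frac t4\Big(L+\big(\tfrac{10}3+O(t)\big)\ell\Big)<0.56\,tL$$
for a sufficiently small absolute constant $t$ and large $m$.

By Jensen's inequality again, the average of $\ln(\mathrm{ESW}(f)/\mathrm{OPT}_n)$ is below $-0.03\,tL$ for large $n$, uniformly in $f$. Some $S$ therefore has a ratio below $m^{-0.03t}$. A small perturbation makes the utilities strictly decreasing, as A2 requires, and preserves this inequality. Finally, $G(f)\le\mathrm{ESW}(f)/\mathrm{OPT}_n$ because welfare is positive. $\square$

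## 6 Discussion

Under impartial culture, a designer can obtain a substantial guarantee without choosing a welfare function or estimating utilities. With many voters and alternatives, one explicit scoring rule gains two standard deviations for every anonymous monotone objective, and that constant cannot be raised. Convergence in $m$ is slow. At $m=20$ the mean guarantee is about $1.22$, compared with $0.72$ for Borda and $0.10$ for plurality.

Two questions remain open.

*Individual Percentiles.* Theorem 3 maximizes the mean of the guarantee. It does not say that $f_{\mathbf c}$ is best at each fixed $q$. A rule designed for one percentile might do better there at the expense of others.

*Small or Correlated Electorates.* Theorem 4 needs $n\ge m(\ln m)^6$, and all of our results use independent voters. The best universal rule is unknown when alternatives outnumber voters, and for the Euclidean preferences explored in [3].

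## A Missing Proofs

### A.1 Welfare and Score Vectors

**Lemma 7.** *For every instance and every $x$, there is a closed increasing set $B$ such that $w(a)\ge x$ if and only if $Z_a^{(n)}\in B$.*

*Proof.* By neutrality, a voter's ranking is independent of her sorted utilities $U_{i,(1)}>\dots>U_{i,(m)}$. So $w(a)$ is the expectation of $W(U_{1,(\sigma_1(a))},\dots,U_{n,(\sigma_n(a))})$ with the positions held fixed. It is symmetric in those positions and weakly increases when any of them improves.

The number $\langle e_k,Z_a^{(n)}\rangle$ is an increasing affine function of the number of voters who rank $a$ in their top $k$. If all these numbers weakly increase, the sorted list of positions improves coordinatewise, so $w(a)$ weakly increases. Take $B$ to be the increasing set generated by the finitely many values of $Z_a^{(n)}$ at which $w(a)\ge x$. $\square$

Define weights $\lambda_k=\rho_m^2h_k(c_k-c_{k+1})$ for $1\le k<m$. Part (a) below goes back to [1].

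**Lemma 8.**

*(a) The vector $\mathbf c\in H$ is strictly decreasing, and $\langle\mathbf c,e_k\rangle=1$ for all $k$, so $\rho(\mathbf c)=\rho_m$. The $\lambda_k$ are positive and sum to $1$, and $\sum_k\lambda_ke_k=\rho_m\hat{\mathbf c}$.*

*(b) We have $\rho_m^{-2}=\frac12\ln m+O(1)$ and $\lambda_k\le2\rho_m^2/h_k^2$.*

*Proof.* The function $h(x)=\sqrt{x(m-x)/m}$ satisfies
$$h'(x)^2=\frac1{4x}+\frac1{4(m-x)}-\frac1m,\qquad h''(x)=-\frac1{4h(x)^3}.$$

(a) Strict concavity makes $\mathbf c$ strictly decreasing. Its partial sums are $h_k$, so $\langle\mathbf c,e_k\rangle=1$. Summation by parts gives $\mathbf c=\sum_kh_k(c_k-c_{k+1})e_k$. Taking the inner product with $\mathbf c$ gives $\sum_k\lambda_k=1$.

(b) We have $|c_k|\le h_1<1$, and $c_k=h'(\xi_k)$ for some $\xi_k\in(k-1,k)$. Summing squares gives the first claim. For $2\le k\le m-2$, we have $c_k-c_{k+1}=-h''(\xi)$ for some $\xi\in(k-1,k+1)$, where $h(\xi)\ge h_k/2$. This gives the second claim. For $k=1$ and $k=m-1$, it follows from $|c_j|<1$ and $h_k<1$. $\square$

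We record how increasing sets behave under small errors. Suppose that $B$ is increasing and $|\langle e_k,z-z'\rangle|\le\delta$ for all $k$. Since $\langle\mathbf c,e_k\rangle=1$,
$$z\in B+\delta\mathbf c\ \Longrightarrow\ z'\in B\ \Longrightarrow\ z\in B-\delta\mathbf c.\tag{2}$$
The total variation distance between two translates of $\gamma$ also gives
$$\gamma(B+\delta\mathbf c)\ge\gamma(B-\delta\mathbf c)-\delta|\mathbf c|.\tag{3}$$

The *direction* of a utilitarian instance is the normalization $v=\hat{\mathbf s}$ of the vector $s_j=\mathbb EU_{(j)}$ of expected sorted utilities. In such an instance, $w(a)$ is an increasing affine function of $\langle v,Z_a^{(n)}\rangle$.

Every strictly decreasing unit vector $v\in H$ is a direction: give the $j$-th choice utility $2+v_j$. These directions approach each $e_k$. The next lemma approximates the $e_k$ using i.i.d. utilities.

**Lemma 9.** *There are utilitarian instances with i.i.d. utilities in $[1,3]$ whose directions $v_1,\dots,v_{m-1}$ satisfy $\sum_k\lambda_k|v_k-e_k|=O(1/\ln m)$.*

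*Proof.* Let each utility be $1+\mathrm{Bernoulli}(k/m)+\varepsilon\,\mathrm{Uniform}[0,1]$. As $\varepsilon\to0$, the vector of expected sorted utilities tends to $\mathbf 1+\mathbb E\,\mathbf s^{(J)}$, where $J\sim\mathrm{Bin}(m,k/m)$. Here $\mathbf s^{(0)}=\mathbf 0$ and $\mathbf s^{(m)}=\mathbf 1$. Moreover,
$$|\mathbb E\,\mathbf s^{(J)}-\mathbf s^{(k)}|\le\mathbb E|J-k|^{1/2}\le(\operatorname{Var}J)^{1/4}=h_k^{1/2}.$$
After projecting and normalizing, $|v_k-e_k|\le3h_k^{-1/2}$ for small $\varepsilon$. Now apply Lemma 8(b). The sum $\sum_kh_k^{-5/2}$ is bounded because $h_k^2\ge\min(k,m-k)/2$. $\square$

### A.2 The Guarantee of a PSR

*Proof of Theorem 1.* Put $\rho=\rho(\mathbf s)$ and $\Psi(q)=\Pr[Y_\rho\ge-\Phi^{-1}(q)]$.

**The Gaussian election.** Let $X_a=\langle\hat{\mathbf s},Z_a\rangle$, and let $a^*$ maximize $X_a$. The scores are jointly independent of the components of the $Z_a$ orthogonal to $\hat{\mathbf s}$. Hence $Z_{a^*}$ is $M\hat{\mathbf s}$ plus an independent standard Gaussian on $H\cap\hat{\mathbf s}^\perp$.

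The density of $M$ relative to the standard normal law is $\eta(x)=m\Pr[a^*=a\mid X_a=x]\le m$. For $b\ne a$, the variables $X_b+X_a/(m-1)$ are jointly independent of $X_a$, so $\eta$ is nondecreasing. Lemma 2 gives
$$\Pr[Z_{a^*}\in B]\ge\Psi(\gamma(B))\tag{4}$$
for every increasing $B$. Since $\eta\le m$, the function $\Psi$ is $m$-Lipschitz.

**Finite electorates.** By Skorokhod's representation theorem, there are couplings and numbers $\delta=\delta_n\to0$ such that $\max_a|Z_a^{(n)}-Z_a|\le\delta$ with probability at least $1-\delta$. They do not depend on the instance. Let $\zeta_n\to0$ be the probability that the two largest $X_a$ are within $2\delta$ of each other.

Take $B$ from Lemma 7. By (2) and (3),
$$\gamma(B+\delta\mathbf c)\ge q(x)-\delta-\delta|\mathbf c|.$$
Outside an event of probability at most $\delta+\zeta_n$, the rule elects $a^*$, and $Z_{a^*}\in B+\delta\mathbf c$ implies $w(a^*)\ge x$. By (4),
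$$\Pr[w(f_{\mathbf s})\ge x]\ge\Psi(q(x))-m\delta(1+|\mathbf c|)-\delta-\zeta_n.$$
This proves the guarantee.

**Exactness.** Suppose that a rule $f$ guarantees $Y$, and take a utilitarian instance with direction $v$. Since $\Pr[\langle v,Z_a^{(n)}\rangle\ge t]\to\Phi(-t)$,
$$\liminf_n\Pr\big[\langle v,Z_f^{(n)}\rangle\ge t\big]\ge\Pr[Y>t]\qquad\text{for all }t.\tag{5}$$
For $f=f_{\mathbf s}$, the left side equals $\Pr[Y_r\ge t]$ with $r=\langle v,\hat{\mathbf s}\rangle$, by the description of $Z_{a^*}$ above. Let $v$ tend to an $e_k$ that attains $\rho(\mathbf s)$. $\square$

### A.3 Optimality Among All Rules

*Proof of Theorem 3.* The first claim follows from Theorem 1 and Lemma 8.

Suppose that $f$ guarantees $Y$. For every $u\in H$, we have $\mathbb E\langle u,Z_f^{(n)}\rangle^2\le m|u|^2$. So the variables in (5) are uniformly integrable, and $\liminf_n\mathbb E\langle v,Z_f^{(n)}\rangle\ge\mathbb EY$. The same second moment bound lets us pass to $v=e_k$. Averaging with weights $\lambda_k$ gives
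$$\mathbb EY\le\rho_m\liminf_n\mathbb E\langle\hat{\mathbf c},Z_f^{(n)}\rangle\le\rho_m\lim_n\mathbb E\max_a\langle\hat{\mathbf c},Z_a^{(n)}\rangle=\rho_m\mu_m.$$

If equality holds, then $\max_a\langle\hat{\mathbf c},Z_a^{(n)}\rangle-\langle\hat{\mathbf c},Z_f^{(n)}\rangle$ tends to $0$ in mean. The gap between the two largest scores converges in distribution to an almost surely positive variable. Hence $f$ elects the unique top scorer with probability tending to $1$. $\square$

*Proof of Corollary 5.* We use the linearization of [3]. Let $\psi_p(u)=(u^p-1)/p$, with $\psi_0=\ln$. The power mean welfare of $a$ is $\psi_p^{-1}(\bar y_a)$, where $\bar y_a=\frac1n\sum_i\psi_p(u_i(a))$.

For a regular pair, Taylor's theorem writes this as an increasing affine function of $\bar y_a$ plus an error $O((\bar y_a-\mathbb E\bar y_a)^2)$. The errors, summed over $a$, have mean $O(1/n)$. Let $v$ be the normalization of $(\mathbb E\psi_p(U_{(j)}))_j$. Then $\mathbb E[\bar y_a\mid\boldsymbol\sigma]-\mathbb E\bar y_a$ is a fixed positive multiple of $n^{-1/2}\langle v,Z_a^{(n)}\rangle$. Therefore, uniformly in $f$,
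$$G(f)=\mathbb E\langle v,Z_f^{(n)}\rangle/\mu_m+o(1).\tag{6}$$

(a) For $f_{\mathbf s}$, the limit in (6) is $\langle v,\hat{\mathbf s}\rangle$. Write $v=\sum_k\alpha_ke_k$ with $\alpha_k\ge0$. Then $\sum_k\alpha_k\ge|v|=1$, so this limit is at least $\rho(\mathbf s)$. Utilitarian directions approaching a minimizing $e_k$ give equality in the infimum.

(b), (c) Take regular pairs with vectors $v_1,\dots,v_{m-1}$, and let $G_k$ be their normalized gains. By (6) and Lemma 8,
$$\sum_k\lambda_kG_k(f)\le\Big|\sum_k\lambda_kv_k\Big|+o(1)\le\rho_m+\sum_k\lambda_k|v_k-e_k|+o(1).$$
Utilitarian directions approaching the $e_k$ prove the first claim of (b). Lemma 9 proves (c).

For the second claim of (b), give position $j<m$ utility $\exp(R^{-j})$ and position $m$ utility $1$. With $p=-R^{k+1/2}$, the $p$-th power of the $j$-th utility tends to $0$ for $j\le k$ and to $1$ for $j>k$, as $R\to\infty$. Thus $v_k\to e_k$ for every $k$, and one large $R$ suffices. $\square$

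### A.4 Two Standard Deviations

Write $L=\ln m$, $\tau=\sqrt{2L}$, $\rho=\rho_m$ and $d=1/L$. By Lemma 8, $\rho\tau\to2$.

The Komlós–Major–Tusnády theorem [11] couples the empirical CDF $F_n$ of $n$ independent uniform variables with a Brownian bridge $\mathbb B$. For absolute constants $C_0,C_1,C_2>0$ and all $y>0$,
$$\Pr\Big[\sup_t\big|n(F_n(t)-t)-\sqrt n\,\mathbb B(t)\big|>C_0\ln n+y\Big]\le C_1e^{-C_2y}.$$

Generate the positions of one alternative $a$ by rounding up $m$ times these uniform variables. The vector $Z$ with coordinates $\sqrt m\,\big(\mathbb B(k/m)-\mathbb B((k-1)/m)\big)$ has law $\gamma$. Take $y$ to be a large multiple of $\ln n$. Since $h_k^2\ge1/2$ and $n\ge mL^6$, with probability at least $1-m^{-3}$,
$$\max_k|\langle e_k,Z_a^{(n)}-Z\rangle|\le\delta,\qquad\text{where }\delta=O\big(\sqrt{m/n}\,\ln n\big)=O(L^{-2}).\tag{7}$$
Any nonincreasing unit vector $v=\sum_k\alpha_ke_k\in H$ has $\sum_k\alpha_k=\langle v,\mathbf c\rangle\le|\mathbf c|=O(\sqrt L)$. So, for large $m$, (7) implies
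$$|\langle v,Z_a^{(n)}-Z\rangle|\le\delta|\mathbf c|\le d.\tag{8}$$

*Proof of Theorem 4(a).* Put $X_b=\langle\hat{\mathbf c},Z_b^{(n)}\rangle$, and fix $\xi\in(0,1/2)$.

**Step 1: the two largest scores lie in $[(1-\xi)\tau,(1+\xi)\tau]$ with probability $1-o(1)$.** The upper bound follows from (8) and a union bound. Also by (8), the expected number of scores that are at least $(1-\xi)\tau$ tends to infinity.

A uniform permutation of fixed numbers is negatively associated, and so is a sum of independent such vectors [9]. The events $X_b\ge(1-\xi)\tau$ are therefore pairwise nonpositively correlated. Their number has variance at most its mean, and Chebyshev's inequality gives the lower bound.

**Step 2: separating one alternative from its rivals.** Fix $a$. Draw a uniform profile $\tilde{\boldsymbol\sigma}$ and, independently, uniform positions $r_1,\dots,r_n$. Obtain $\sigma_i$ from $\tilde\sigma_i$ by swapping $a$ with the occupant of position $r_i$. Then $\boldsymbol\sigma$ is uniform, and $a$ has positions $r_i$.

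Construct the Gaussian $Z$ of (7) together with the $r_i$, independently of $\tilde{\boldsymbol\sigma}$. Put $X=\langle\hat{\mathbf c},Z\rangle$. Let $\tilde X_b$ be the scores in $\tilde{\boldsymbol\sigma}$, and put $T=\max_{b\ne a}\tilde X_b$. Then $T$ is independent of $Z$.

For $b\ne a$,
$$X_b-\tilde X_b=\sqrt{m/n}\sum_i\mathbf 1\{\tilde\sigma_i(b)=r_i\}\big(\hat c_{\tilde\sigma_i(a)}-\hat c_{\tilde\sigma_i(b)}\big).$$
Including the factor $\sqrt{m/n}$, the summands are independent, centered and bounded by $2L^{-3}$. Their total variance is at most $4/m$. By Bernstein's inequality, $|X_b-\tilde X_b|>d$ has probability at most $2e^{-L^2/2}$ for large $m$.

So, outside an event of probability $O(m^{-2})$, (7) holds and
$$X>T+2d\ \Longrightarrow\ a\text{ wins}\ \Longrightarrow\ X\ge T-2d,\qquad\Big|T-\max_{b\ne a}X_b\Big|\le d.\tag{9}$$

Let $I=[(1-2\xi)\tau,(1+2\xi)\tau]$. When $a$ wins, $\max_{b\ne a}X_b$ is the second largest score. By symmetry, Step 1 and (9),
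$$m\Pr[X\ge T-2d,\ T\in I]\ge1-o(1).$$
The normal hazard rate at $y\ge0$ is at most $y+1$, and $d\tau\to0$. Hence $\Pr[X>t+2d]\ge(1-o(1))\Pr[X\ge t-2d]$ uniformly for $t\in I$. By independence of $X$ and $T$,
$$m\Pr[X>T+2d,\ T\in I]\ge1-o(1).\tag{10}$$

**Step 3: applying isoperimetry.** Take $B$ from Lemma 7, and put $B'=B+\delta\mathbf c$. By (2), (3) and (7), $q':=\gamma(B')\ge q(x)-m^{-3}-d$. By symmetry, (2) and (9),
$$\Pr[w(f_{\mathbf c})\ge x]\ge m\Pr[X>T+2d,\ T\in I,\ Z\in B']-O(1/m).$$

Condition on $T=t\in I$, and apply Lemma 2 with $\eta$ the indicator of $(t+2d,\infty)$. This gives
$$\Pr[Z\in B'\mid X>t+2d]\ge\Phi\left(\frac{\Phi^{-1}(q')+(1-2\xi)\rho\tau}{\sqrt{1-\rho^2}}\right).$$
Since $\rho\to0$ and $\rho\tau\to2$, the right side is at least $\Phi(\Phi^{-1}(q(x))+2-4\xi)-o(1)$. The error is uniform in $q(x)$, because monotone functions on $[0,1]$ that converge pointwise to a continuous function converge uniformly. Combine this with (10), and let $\xi\to0$. $\square$

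*Proof of Theorem 4(b).* Suppose that rules $f$ achieve a constant $\beta$ on the instances of Lemma 9.

Given the profile, couple each $Z_a^{(n)}$ with a vector $Z'_a\sim\gamma$ as in (7). We make no claim about the joint law of the $Z_a'$. All $m$ couplings succeed with probability at least $1-m^{-2}$. Draw an independent index $\kappa$ with $\Pr[\kappa=k]=\lambda_k$, and put $V=\langle e_\kappa,Z'_f\rangle$.

By (8) and the assumed guarantee, for each fixed $t$,
$$\Pr[\langle v_\kappa,Z'_f\rangle\ge t-d]\ge\Phi(\beta-t)-o(1).$$
By Lemma 9 and the standard bound on Gaussian maxima, which does not require independence,
$$\mathbb E|\langle v_\kappa-e_\kappa,Z'_f\rangle|\le\sqrt{2\ln(2m)}\sum_k\lambda_k|v_k-e_k|\to0.$$
So every subsequential limit in distribution of $V$ stochastically dominates $N+\beta$. On the other hand, Lemma 8 gives
$$\mathbb EV=\rho\,\mathbb E\langle\hat{\mathbf c},Z'_f\rangle\le\rho\tau\to2.$$
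It remains to show that $\mathbb EV^2$ is bounded. Uniform integrability will then imply $\beta\le2$.

We have $\mathbb EV^2\le\mathbb E\max_aQ(Z'_a)$, where $Q(z)=\sum_k\lambda_k\langle e_k,z\rangle^2$. The eigenvalues $\nu_j$ of this quadratic form sum to $1$. Its nonzero eigenvalues are those of the matrix $(\langle e_k,e_l\rangle\lambda_l)_{k,l}$. That matrix has positive entries and, by Lemma 8, all its row sums equal $\rho^2$. Hence $\nu_j\le\rho^2$, and
$$\mathbb E\exp\frac{Q(Z'_a)}{4\rho^2}=\prod_j\Big(1-\frac{\nu_j}{2\rho^2}\Big)^{-1/2}\le\exp\frac1{2\rho^2}.$$
Summing over $a$ and applying Jensen's inequality gives $\mathbb E\max_aQ(Z'_a)\le4\rho^2L+2=O(1)$. $\square$
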